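# A Fourth-Root Law, up to Logarithms, for the Oracle Complexity of Conically Ordered Convex Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of oracle calls needed to solve a conically ordered convex program whose constraint functions are $\lambda$-harmonically convex and whose cone has a logarithmically homogeneous self-concordant barrier with parameter $\nu$. The variables range over a known compact convex set, which does not contribute to $\nu$. The oracle is called at points of this set, a strictly feasible point is given, and neither the dimension nor the number of functions is restricted. We show that the complexity is
$$\min\{\lambda^2,\ \lambda\,\nu^{1/4}\}$$
up to factors polylogarithmic in $\lambda$, $\nu$, the accuracy and the quality of the starting point. The upper bound holds for every such cone, with no further condition on its barrier. The lower bound holds already for relative accuracy $1/2$ and one semidefinite constraint of order $\nu$ over a simplex. It applies to randomized methods that use derivatives of all orders. Thus acceleration is lost at a fourth-root rate as the cone grows, and disappears when $\nu$ is about $\lambda^4$.

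**Keywords:** conic ordering, harmonically convex functions, self-concordant barriers, oracle complexity, acceleration.

# 1 The problem formulation

Let $\mathcal K\subseteq\mathbb R^l$ be a closed convex cone that is pointed and has nonempty interior, and write $y\preceq z$ for $z-y\in\mathcal K$. For symmetric matrices, $\preceq$ has its usual meaning. Given $h_1,\dots,h_k\in\mathcal K$ and $h_0\in\mathbb R^l$, consider
$$
(P)\qquad
\begin{array}{ll}
\text{minimize} & c^Tx\\
\text{subject to} & x\in X,\\
& f(x):=\sum_{j=1}^k f_j(x)h_j-h_0\preceq0 .
\end{array}
$$
This is the *conically ordered convex program* of Zhang [17]. The compact convex set $X\subseteq\mathbb R^n$ collects the explicitly known constraints and takes the place of the linear equations in [17]. We use three conditions.

**Condition 1.1** *The cone $\mathcal K$ has a $\nu$-logarithmically homogeneous self-concordant barrier $F$, where $\nu\ge1$.*

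**Condition 1.2** *Each $f_j$ is twice continuously differentiable near $X$ and is $\lambda$-harmonically convex on $X$, where $\lambda\geq1$. That is,*
$$0\preceq\nabla^2f_j(x)\preceq\lambda\nabla^2f_j(y)\qquad\text{for all }x,y\in X.$$

**Condition 1.3** *A point $x^0\in X$ with $-f(x^0)\in\operatorname{int}\mathcal K$ is given.*

We measure the quality of $x^0$ by the least number $\chi\ge1$ such that
$$-f(x^0)-f'(x^0)(u-x^0)\preceq-\chi f(x^0)\qquad\text{for all }u\in X. \tag{1}$$
For example, if the $f_j$ are convex on $\mathbb R^n$ and $f\preceq0$ on a ball of radius $r$ around $x^0$, then $\chi\le1+\operatorname{diam}(X)/r$.

Harmonically convex programs were studied in [16] and [13]. For their conic version, Zhang [17] proved that an Iri–Imai type method needs a number of steps polynomial in $\nu$, $\lambda$ and $\ln(1/\epsilon)$. For fixed $\lambda$, the bounds given there are $O(\nu\ln(1/\epsilon))$ for symmetric cones and $O(\nu^{3/2}\ln(1/\epsilon))$ for other cones whose barriers satisfy two additional conditions. Each step evaluates the functions $f_j$. Our aim is to find the best polynomial in $\nu$ and $\lambda$ that any method can achieve for the number of such evaluations.

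The model is as follows. A method knows $\lambda$, $F$, $x^0$ and all the data of $(P)$ except the $f_j$. An *oracle call* at $x\in X$ returns the values and derivatives of all the $f_j$ at $x$. Computation between calls is not counted. Calls at infeasible points of $X$ are allowed, which is why Condition 1.2 is imposed on $X$ and not only on the feasible set as in [17].

Let $v^*$ be the optimal value, and let $\Delta=\max_Xc^Tx-\min_Xc^Tx$, which we assume to be positive. An *$\epsilon$-solution* is a feasible point $x$ with $c^Tx-v^*\le\epsilon\Delta$. All constants in $O(\cdot)$ are absolute.

**Theorem 1.1** *Suppose that Conditions 1.1–1.3 hold. Let $0<\epsilon\le1/2$ and $\Lambda=\ln(\chi/\epsilon)$. A deterministic method finds an $\epsilon$-solution of $(P)$ in*
$$O\Big(\min\{\lambda^2,\ \lambda\nu^{1/4}\}\;\Lambda\,\ln(4\nu\chi\Lambda)\Big)$$
*oracle calls. It uses the Hessians at $x^0$, and otherwise only values and gradients.*

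**Theorem 1.2** *There is an absolute constant $c_0>0$ with the following property. Let $\lambda\ge64$, and let $\nu\ge1$ be an integer. Then there is a finite family of problems $(P)$, differing only in the $f_j$, such that:*

*(i) $\mathcal K$ is the cone of $\nu\times\nu$ positive semidefinite matrices, $X$ is a simplex, Conditions 1.1–1.3 hold, the $f_j$ are infinitely differentiable, and $\chi\le3\nu$;*

*(ii) every randomized method that returns a $\frac12$-solution with probability at least $\frac12$ on each member of the family makes, in the worst case, at least*
$$c_0\min\Big\{\lambda^2,\ \frac{\lambda\,\nu^{1/4}}{\sqrt{\ln\lambda}}\Big\}$$
*oracle calls, even if each call returns derivatives of all orders.*

The results can also be read in terms of a condition number. Put $Q_j=\nabla^2f_j(x^0)/\lambda$ and $\kappa=\lambda^2$. Then
$$Q_j\preceq\nabla^2f_j(x)\preceq\kappa Q_j\qquad\text{for all }x\in X. \tag{2}$$
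The proof of Theorem 1.1 uses Condition 1.2 only through (2). In Theorem 1.2, the $Q_j$ are the same for all members of the family. Hence, if each $f_j$ has condition number $\kappa$ with respect to a known matrix of its own, the complexity is $\min\{\kappa,\sqrt\kappa\,\nu^{1/4}\}$ up to the same logarithmic factors.

The closest earlier results concern the two ends of this range. When all functions are well conditioned in the same Euclidean norm, accelerated rates governed by $\sqrt\kappa$ are available; see Nesterov [10, Section 2.3], Zhang and Lan [18], and Zoll and Grimmer [19]. Those bounds deteriorate when the $Q_j$ are not comparable with one another. At the other end, Doikov and Nesterov [5] prove a rate governed by $\kappa$ for a method of moving balls type [2]. Their argument does not need a common norm, and it supplies the term $\lambda^2$ in Theorem 1.1. Our contribution is the term $\lambda\nu^{1/4}$ and the lower bound over the whole range of $\nu$. Obstructions to acceleration in a different model, that of relative smoothness, are given in [6] and [1].

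Sections 2 and 3 prove Theorem 1.1. Section 4 proves Theorem 1.2 and can be read independently.

# 2 The contracted constraint mapping

Define
$$q(d)=\tfrac12\sum_{j=1}^k(d^TQ_jd)\,h_j\in\mathcal K .$$
By (2), both $f$ and $f-q$ are convex on $X$ with respect to $\preceq$, and
$$q(y-x)\preceq f(y)-f(x)-f'(x)(y-x)\preceq\kappa\,q(y-x)\qquad\text{for }x,y\in X. \tag{3}$$
We first record the argument of [5, Section 4] in this notation.

**Lemma 2.1** *An $\epsilon$-solution can be found in $\lceil\kappa\ln(1/\epsilon)\rceil$ oracle calls.*

**Proof.** From a feasible point $x$, move to a minimizer of $c^Ty$ over the points $y\in X$ that satisfy
$$f(x)+f'(x)(y-x)+\kappa q(y-x)\preceq0 .$$
By (3), the new point is feasible. Let $x^*$ be optimal. At $y=x+(x^*-x)/\kappa$, the left-hand side is $\preceq(1-1/\kappa)f(x)+f(x^*)/\kappa\preceq0$. Each step therefore multiplies $c^Tx-v^*$ by at most $1-1/\kappa$. **Q.E.D.**

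To do better we use the barrier. For $S\in\operatorname{int}\mathcal K$, let $w_S=-\nabla F(S)$ and $\|\sigma\|_S=(\sigma^T\nabla^2F(S)\sigma)^{1/2}$. Let $\|\cdot\|_S^*$ be the dual norm. The following facts are standard; see [11, Chapter 2] and [10, Chapter 5]. First,
$$w_S\in\operatorname{int}\mathcal K^*,\qquad\langle w_S,S\rangle=\nu,\qquad\|w_S\|_S^*=\sqrt\nu . \tag{4}$$
Second, if $r=\|d\|_S<1$, then $S+d\in\operatorname{int}\mathcal K$ and
$$\|\cdot\|^*_{S+d}\le\frac{\|\cdot\|_S^*}{1-r},\qquad
\|w_{S+d}-w_S+\nabla^2F(S)d\|_S^*\le\frac{r^2}{1-r}. \tag{5}$$
Third,
$$\|e\|_S\le\langle w_S,e\rangle\qquad\text{for all }e\in\mathcal K. \tag{6}$$

Inequality (6) is the cone-consistency property of [17], with constant one. Since it is a hypothesis there, we recall why it always holds. Let $p(t)=F(S+te)$ for $t\ge0$, and let $r=\|e\|_S$. Then $p'\le0$ by (4), while self-concordance gives $p''(t)\ge r^2/(1+tr)^2$. Hence $-p'(0)\ge\int_0^\infty p''(t)\,dt\ge r$.

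A *minorant* is a mapping $m$ such that $m-q$ is affine and $m\preceq f$ on $X$. A finite nonempty set $\mathcal M$ of minorants defines the convex set
$$\Omega(\mathcal M)=\{(u,\sigma):\ u\in X,\ \sigma\preceq-m(u)\text{ for all }m\in\mathcal M\}.$$

**Definition 2.2** *A state consists of a point $x\in X$, a number $A>0$, a vector $S\in\operatorname{int}\mathcal K$, a multiplier $w$, and a finite nonempty set $\mathcal M$ of minorants, such that*
$$S\preceq-Af(x),\qquad\|w-w_S\|_S^*\le\tfrac1{16}. \tag{7}$$
*For an objective vector $g\in\mathbb R^n$, the lower bound and the weighted gap of the state are*
$$v=\min_{(u,\sigma)\in\Omega(\mathcal M)}\big(g^Tu-\langle w,\sigma\rangle\big),\qquad W=A\,(g^Tx-v).$$

Fix a state and a vector $g$, and put
$$\mathcal B=\{w':\|w'-w_S\|_S^*\le\tfrac18\}.$$
By (6),
$$\tfrac78\langle w_S,e\rangle\le\langle w',e\rangle\le\tfrac98\langle w_S,e\rangle\qquad\text{for }w'\in\mathcal B,\ e\in\mathcal K. \tag{8}$$
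In particular, $w\in\mathcal B\subseteq\operatorname{int}\mathcal K^*$, so the minimum defining $v$ is attained. Since $(u,-f(u))\in\Omega(\mathcal M)$ for $u\in X$, we have $v\le g^Tu$ for every feasible $u$. The point $x$ is feasible by (7), and therefore $W\ge0$.

One step of our method moves $x$ at most a fraction $\beta$ of the way to some point $u\in X$, where
$$\bar a=\frac A{\sqrt\nu},\qquad\beta=\frac{\bar a}{A+\bar a}=\frac1{1+\sqrt\nu}.$$
For such a step it is enough to know the *contracted mapping*
$$f_\beta(u)=\frac{f(x+\beta(u-x))-(1-\beta)f(x)}{\beta}+(1-\beta)\,q(u-x),\qquad u\in X.$$
Contraction of the argument is a familiar way to improve smoothness; see [4]. The last term restores the curvature that is lost.

Convexity of $f-q$ gives
$$f(x+\beta(u-x))\preceq(1-\beta)f(x)+\beta f(u)-\beta(1-\beta)q(u-x),$$
so $f_\beta\preceq f$. For $y\in X$, let
$$m_y(u)=f_\beta(y)+f_\beta'(y)(u-y)+q(u-y).$$
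By (3), the first-order Taylor remainder of $f_\beta$ at $y$ lies between $q(u-y)$ and $(\beta\kappa+1-\beta)q(u-y)$. Consequently,
$$m_y(u)\preceq f_\beta(u)\preceq m_y(u)+\beta\kappa\,q(u-y)\qquad\text{for }u\in X. \tag{9}$$
Thus $m_y$ is a minorant. It is obtained from one oracle call, at $x+\beta(y-x)\in X$.

The step is chosen by approximately minimizing
$$\Psi(u,\sigma)=\max_{w'\in\mathcal B}\mathcal L(u,\sigma;w'),\qquad
\mathcal L(u,\sigma;w')=g^Tu-\langle w',\sigma\rangle-\frac{(\|w'-w_S\|_S^*)^2}{2\bar a}.$$
By (8), all multipliers in $\mathcal B$ induce nearly the same quadratic form in $u$. This makes acceleration possible, much as for the softmax weights in [3]. Put
$$\delta=\frac1{2048\,\bar a}.$$

**Lemma 2.3** *With $O(\sqrt{1+\beta\kappa}\,\ln(2+W))$ oracle calls, one can find a finite set of minorants $\mathcal M^+\supseteq\mathcal M$, a pair $(u,\sigma)\in\Omega(\mathcal M^+)$ with $\sigma\preceq-f_\beta(u)$, and a multiplier $w^+\in\mathcal B$ such that*
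$$\Psi(u,\sigma)\le\min_{(u',\sigma')\in\Omega(\mathcal M^+)}\mathcal L(u',\sigma';w^+)+\delta. \tag{10}$$

**Proof.** For $u\in X$, define
$$\phi(u)=\min\{\Psi(u,\sigma):\ \sigma\preceq-m(u)\text{ for all }m\in\mathcal M,\ \ \sigma\preceq-f_\beta(u)\}.$$
Define $\phi_y(u)$, for all $u\in\mathbb R^n$, by the same formula with $m_y$ in place of $f_\beta$. Admissible vectors $\sigma$ exist because $\mathcal K$ has nonempty interior. The minima are attained because $\Psi\ge g^Tu-\langle w_S,\sigma\rangle$ and $w_S\in\operatorname{int}\mathcal K^*$.

Write $|d|^2=\langle w_S,q(d)\rangle$, which is a positive semidefinite quadratic form. If $\sigma$ is admissible for $\phi_y(u)$, then by (9) the vector $\sigma-\beta\kappa q(u-y)$ is admissible for $\phi(u)$. Together with (8) and the first half of (9), this gives
$$\phi_y(u)\le\phi(u)\le\phi_y(u)+\tfrac98\beta\kappa\,|u-y|^2 . \tag{11}$$

Moreover, $\phi_y(u)-\frac78|u|^2$ is convex. To see this, substitute $\sigma=\tau-q(u)$. The constraints become affine conic inequalities in $(u,\tau)$. For each $w'\in\mathcal B$, the function $\mathcal L-\frac78|u|^2$ is the sum of an affine function and $\langle w'-\frac78w_S,q(u)\rangle$, which is convex by (8). Maximizing over $w'$ and then minimizing over $\tau$ preserves convexity.

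We now apply the accelerated scheme of Nesterov [10], in the form given by Tseng [14]. Let $\theta=1/(2\sqrt{1+\beta\kappa})$, so that
$$\tfrac98\beta\kappa\theta^2\le\tfrac78(1-\theta).$$
Start with $y_0=u_0=x$, $\Phi_0=\phi_x$ and $z_0\in\arg\min_X\Phi_0$. For $i\ge1$, set
$$
\begin{aligned}
y_i&=(1-\theta)u_{i-1}+\theta z_{i-1},&\qquad\Phi_i&=(1-\theta)\Phi_{i-1}+\theta\phi_{y_i},\\
z_i&\in\arg\min_X\Phi_i,&u_i&=(1-\theta)u_{i-1}+\theta z_i .
\end{aligned}
$$
By (11) and the convexity just proved,
$$
\begin{aligned}
\phi(u_i)&\le(1-\theta)\phi(u_{i-1})+\theta\phi_{y_i}(z_i)+\tfrac98\beta\kappa\theta^2|z_i-z_{i-1}|^2,\\
\Phi_i(z_i)&\ge(1-\theta)\Big(\Phi_{i-1}(z_{i-1})+\tfrac78|z_i-z_{i-1}|^2\Big)+\theta\phi_{y_i}(z_i).
\end{aligned}
$$
Hence $\phi(u_i)-\Phi_i(z_i)\le(1-\theta)^i\big(\phi(x)-\Phi_0(z_0)\big)$.

Since $f_\beta(x)=f(x)$, we have $\phi(x)\le\Psi(x,-f(x))\le g^Tx$. Taking $w'=w$ in the definition of $\Psi$ gives $\Phi_0(z_0)\ge v-1/(512\bar a)$. The initial difference is therefore at most $(2048W+4)\delta$. After $i=O(\theta^{-1}\ln(2+W))$ iterations, the difference is at most $\delta$.

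Take $u=u_i$, let $\sigma$ attain $\phi(u)$, and let $\mathcal M^+=\mathcal M\cup\{m_{y_0},\dots,m_{y_i}\}$. By (9), $(u,\sigma)\in\Omega(\mathcal M^+)$. The function $\Phi_i$ is a convex combination of $\phi_{y_0},\dots,\phi_{y_i}$, so $\Phi_i(u')\le\Psi(u',\sigma')$ on $\Omega(\mathcal M^+)$. Therefore
$$\Psi(u,\sigma)\le\min_{\Omega(\mathcal M^+)}\ \max_{w'\in\mathcal B}\mathcal L+\delta .$$
The function $\mathcal L$ is continuous, affine in $(u,\sigma)$ and concave in $w'$, and $\mathcal B$ is compact and convex. By the minimax theorem [12], the minimum and maximum may be interchanged. A maximizer $w^+$ of the resulting problem satisfies (10). **Q.E.D.**

# 3 A primal-dual approach

We add the vectors $\sigma$ of Lemma 2.3 to $S$, and let the multiplier follow the barrier gradient at $S$. This is a form of dual averaging with a barrier, as in [9]. The main point is that a step has to be shortened only when $\|\sigma\|_S$ is large, and in that case the lower bound rises in proportion to $\|\sigma\|_S$.

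Given the output of Lemma 2.3, define
$$a=\min\Big\{\bar a,\frac1{8\|\sigma\|_S}\Big\},\qquad
A^+=A+a,\qquad x^+=\frac{Ax+au}{A+a},\qquad S^+=S+a\sigma, \tag{12}$$
with $a=\bar a$ if $\sigma=0$. Put $\rho=A\|\sigma\|_S$, so that
$$A/a=\max\{\sqrt\nu,\ 8\rho\}. \tag{13}$$

**Lemma 3.1** *The tuple $(x^+,A^+,S^+,w^+,\mathcal M^+)$ is a state, and its weighted gap satisfies*
$$W^+\le W-\frac\rho{16}+\frac{\sqrt\nu}4 . \tag{14}$$
*If $g=0$, then also*
$$W^+-16\nu\le\Big(1+\frac1{32\sqrt\nu}\Big)^{-1}(W-16\nu). \tag{15}$$

**Proof.** From $f_\beta(u)\preceq-\sigma$ we get
$$f(x+\beta(u-x))\preceq(1-\beta)f(x)-\beta\sigma .$$
By convexity of $f$, this remains true when $\beta$ is replaced by $a/(A+a)\le\beta$. Therefore
$$-A^+f(x^+)\succeq-Af(x)+a\sigma\succeq S^+ .$$
Also $\|a\sigma\|_S\le1/8$, so $S^+\in\operatorname{int}\mathcal K$.

The maximizer of $\mathcal L(u,\sigma;\cdot)$ over $\mathcal B$ is $\hat w=w_S-a\nabla^2F(S)\sigma$. Since $(u,\sigma)\in\Omega(\mathcal M^+)$, strong concavity and (10) yield
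$$\frac{(\|w^+-\hat w\|_S^*)^2}{2\bar a}\le\Psi(u,\sigma)-\mathcal L(u,\sigma;w^+)\le\delta .$$
Thus $\|w^+-\hat w\|_S^*\le1/32$. By (5) with $d=a\sigma$,
$$\|w^+-w_{S^+}\|_{S^+}^*\le\frac87\Big(\frac1{32}+\frac1{56}\Big)<\frac1{16}.$$
This proves (7) for the new tuple.

Let $v^+$ be its lower bound. Dropping the nonpositive quadratic term from the right-hand side of (10) gives
$$v^+\ge\Psi(u,\sigma)-\delta .$$
We use two choices of $w'$ to bound $\Psi$ from below. The choice $w'=w_S$ and (4) give
$$g^Tu-v^+\le\sqrt\nu\,\|\sigma\|_S+\delta . \tag{16}$$
Next choose $w'\in\mathcal B$ to minimize $\langle w',\sigma\rangle$. Using (7) and $(u,\sigma)\in\Omega(\mathcal M)$, we obtain
$$\Psi(u,\sigma)\ge g^Tu-\langle w_S,\sigma\rangle+\frac{\|\sigma\|_S}8-\frac1{128\bar a}
\ge v+\frac{\|\sigma\|_S}{16}-\frac1{128\bar a}.$$
Hence
$$A(v^+-v)\ge\frac\rho{16}-\frac{17}{2048}\sqrt\nu . \tag{17}$$
Now
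$$W^+=W-A(v^+-v)+a(g^Tu-v^+).$$
By (12) and (16), the last term is at most $\sqrt\nu/8+1/2048$. Together with (17), this proves (14).

Finally, let $g=0$. Since $A^+\le2A$, inequality (16) gives
$$W^+=-A^+v^+\le2\sqrt\nu\,\rho+\sqrt\nu/1024 .$$
Substituting the resulting lower bound for $\rho$ into (14) yields
$$\Big(1+\frac1{32\sqrt\nu}\Big)W^+\le W+\frac{\sqrt\nu}2,$$
which is (15). **Q.E.D.**

By an *iteration* we mean one application of Lemma 2.3 followed by the update (12).

### A Contracted Primal-Dual Method

*Input data:* the point $x^0$ and an accuracy $0<\epsilon\le1/2$.

*Output:* an $\epsilon$-solution $x$.

**Step 0.** Call the oracle at $x^0$ and form $q$. Set $x=x^0$, $A=1$, $S=-f(x^0)$, $w=w_S$ and $g=0$. Let $\mathcal M$ consist of the minorant $u\mapsto f(x^0)+f'(x^0)(u-x^0)+q(u-x^0)$.

**Step 1.** Perform iterations until $W\le17\nu$.

**Step 2.** Let $A_0$ be the current value of $A$. Set $t=\nu/(A_0\Delta)$ and $g=tc$, and recompute $v$ and $W$.

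**Step 3.** Perform iterations until $W\le\epsilon\,tA\Delta$. Return $x$.

**Proof of Theorem 1.1.** If $\nu>\lambda^4$, use Lemma 2.1. Otherwise use the method above.

At Step 0, (1) shows that $\sigma\preceq\chi S$ on $\Omega(\mathcal M)$, so $W\le\chi\nu$ by (4). By (15), Step 1 ends after $O(\sqrt\nu\ln(2\chi))$ iterations, and $W\le\chi\nu$ throughout this step.

Step 2 increases $W$ by at most $A_0t\Delta=\nu$. Hence Step 3 starts with $W_0\le18\nu$. Index its successive states by $0,1,\dots$. Summing (14) and using $W_i\ge0$, we find
$$W_i\le18\nu+\frac{i\sqrt\nu}4,\qquad\sum_{s<i}\rho_s\le288\nu+4i\sqrt\nu .$$
For $i\ge\sqrt\nu$, equation (13) now gives
$$\sum_{s<i}\frac{A_s}{a_s}\le i\sqrt\nu+8\sum_{s<i}\rho_s\le2500\,i\sqrt\nu .$$
By the Cauchy–Schwarz inequality, $\sum_{s<i}a_s/A_s\ge i/(2500\sqrt\nu)$. Since $a_s\le A_s$ and $\ln(1+r)\ge r/2$ on $[0,1]$, it follows that
$$A_i\ge A_0\exp\Big(\frac i{5000\sqrt\nu}\Big).$$
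The lower bound of each state is at most $tv^*$. Therefore
$$\frac{c^Tx_i-v^*}\Delta\le\frac{W_i}{tA_i\Delta}\le\Big(18+\frac i{4\sqrt\nu}\Big)\exp\Big(-\frac i{5000\sqrt\nu}\Big).$$
So Step 3 ends after $O(\sqrt\nu\ln(1/\epsilon))$ iterations and returns an $\epsilon$-solution. During this step $W=O(\nu\ln(1/\epsilon))$.

There are $O(\sqrt\nu\,\Lambda)$ iterations in all. By Lemma 2.3, each costs
$$O\Big(\sqrt{1+\lambda^2/\sqrt\nu}\ \ln(4\nu\chi\Lambda)\Big)$$
calls. Since $\nu\le\lambda^4$, we have $\sqrt\nu\,\sqrt{1+\lambda^2/\sqrt\nu}\le\sqrt2\,\lambda\nu^{1/4}$, and the theorem follows. **Q.E.D.**

# 4 Semidefinite orderings and lower bounds

The hard problems hide a word of length $L=PM$, divided into $P$ stages of $M$ letters. One oracle call reveals about one letter. This way of forcing sequential work goes back to Nemirovskii and Yudin [8]; see [15] for randomized methods.

Three estimates account for the exponent. We construct scalar constraints that can be violated by about $1/P$ without making the problem easy, provided that $M\approx\lambda/\sqrt P$. Their slacks add up to only about $P$. Such constraints can be packed into a single matrix inequality of order $\nu\approx P^2$. This gives $L\approx\lambda\sqrt P\approx\lambda\nu^{1/4}$.

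Fix $\lambda\ge64$ and an integer $P$ with $1\le P\le\lambda^2/4096$. Put
$$M=\Big\lfloor\frac\lambda{64\sqrt P}\Big\rfloor,\quad L=PM,\quad\alpha=\frac1{16P},\quad\eta=\lambda^{-2},\quad N=\lceil\lambda^6\rceil,\quad J=\lceil16\ln N\rceil .$$
Then $M\geq1$ and
$$\frac{\lambda\sqrt P}{128}\le L\le\frac{\lambda^2}{4096},\qquad J\le100\ln\lambda . \tag{18}$$

Write $[N]=\{1,\dots,N\}$. Choose codewords $\gamma(e)\in\{0,1\}^J$, $e\in[N]$, any two of which differ in at least $J/4$ positions. They exist by the usual random choice: by Hoeffding's inequality, a given pair fails with probability at most $\exp(-J/8)\le N^{-2}$.

Choose an infinitely differentiable function $\omega$ that vanishes on $(-\infty,\eta]$, satisfies $0\le\omega''\le2$, and has $\omega''=2$ on $[2\eta,\infty)$. Then $(s-2\eta)_+^2\le\omega(s)\le s_+^2$. Define the *neutral*, *flat* and *steep* functions
$$\psi_0(s)=\lambda s^2,\qquad\psi_-(s)=\lambda s^2-(\lambda-1)\omega(s),\qquad\psi_+(s)=\lambda s^2+\lambda(\lambda-1)\omega(s).$$
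They are nonnegative and coincide for $s\le\eta$. All three are $\lambda$-harmonically convex, because $\psi_-''\in[2,2\lambda]$ and $\psi_+''\in[2\lambda,2\lambda^2]$. Furthermore,
$$\psi_-(1)\le1+4\lambda\eta\le2,\qquad\psi_+(s)\ge\frac{\lambda^2s^2}4\quad\text{for }s\ge4\eta . \tag{19}$$

The variables $x_\xi$ are indexed by words $\xi=(\xi_1,\dots,\xi_L)\in[N]^L$, with the convention $\xi_0=1$. For a set $E$ of words, write $x(E)=\sum_{\xi\in E}x_\xi$. Let
$$X=\Big\{x\ge0:\ \sum_\xi x_\xi\le1\Big\},\qquad c^Tx=-\sum_\xi x_\xi,\qquad x^0=0 .$$
Thus $\Delta=1$.

Stage $t\in[P]$ consists of the positions $p+1,\dots,p+M$, where $p=(t-1)M$. Its *blocks* are the sets
$$B(t,u,j,b)=\{\xi:\ \xi_p=u,\ \gamma_j(\xi_{p+M})=b\},\qquad u\in[N],\ j\in[J],\ b\in\{0,1\}.$$
We call $u$ the *entry* of the block, and we distinguish blocks by their indices. There are $k=2PNJ\le\lambda^9$ blocks. Each word belongs to exactly $J$ blocks of each stage.

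A block $B$ of stage $t$ has the *cells*
$$E(B,i,e,j',b')=B\cap\{\xi:\ \xi_{i-1}=e,\ \gamma_{j'}(\xi_i)=b'\},$$
where $p<i\le p+M$, $e\in[N]$, $j'\in[J]$ and $b'\in\{0,1\}$. We call $i$ the *position* of the cell. Cells are also distinguished by their indices.

Let $\zeta\in[N]^L$ be the hidden word, with $\zeta_0=1$. A cell is neutral unless its block has entry $\zeta_p$ and $e=\zeta_{i-1}$. In that case it is flat if $b'=\gamma_{j'}(\zeta_i)$, and steep otherwise. Let $\psi_E$ be the corresponding function, and define
$$f_B(x)=-2x(B)+\frac1{MJ}\sum_{\text{cells }E\text{ of }B}\psi_E\big(x(E)\big). \tag{20}$$
Sums and linear substitutions preserve $\lambda$-harmonic convexity, so each $f_B$ satisfies Condition 1.2. Clearly,
$$f_B(x)\ge-2x(B). \tag{21}$$

Let $x^\zeta$ be the vertex of $X$ that puts mass one on $\zeta$. If $\zeta\notin B$, then $f_B(x^\zeta)=0$. If $\zeta\in B$, then exactly $MJ$ cells of $B$ contain $\zeta$, and all of them are flat. By (19), in both cases
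$$f_B(x^\zeta)\le0 . \tag{22}$$

The words that leave $\zeta$ during stage $t$ form the set
$$D_t=\{\xi:\ \xi_p=\zeta_p,\ \xi_{p+M}\ne\zeta_{p+M}\}.$$

**Lemma 4.1** *Let $x\in X$, and let $B$ be a block of stage $t$ with entry $\zeta_p$. If $a:=x(B\cap D_t)\ge\alpha$, then*
$$f_B(x)\ge64Pa^2-2x(B).$$

**Proof.** For every $\xi\in B\cap D_t$, some position $i$ of the stage satisfies $\xi_{i-1}=\zeta_{i-1}$ and $\xi_i\ne\zeta_i$. By the choice of the code, $\xi$ lies in at least $J/4$ steep cells of $B$. The block has exactly $MJ$ steep cells, so their average mass is at least $a/(4M)$. By (18),
$$\frac a{4M}\ge\frac1{64L}\ge4\eta .$$
The function $\psi_+$ is convex and increasing on $[0,\infty)$. Jensen's inequality and (19) therefore give
$$f_B(x)+2x(B)\ge\psi_+\Big(\frac a{4M}\Big)\ge\frac{\lambda^2a^2}{64M^2}\ge64Pa^2 .$$
**Q.E.D.**

We now pack the $k$ functions into one matrix inequality, using nearly orthogonal vectors as in [7]. Suppose that
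$$\nu\ge(480P\ln\lambda)^2 . \tag{23}$$
Then $\nu\ge256P^2J\ln k$. There exist unit vectors $z_B\in\mathbb R^\nu$ such that
$$(z_B^Tz_{B'})^2\le\frac1{64P^2J}\qquad\text{for }B\ne B'. \tag{24}$$
Indeed, choose their coordinates independently and uniformly from $\pm\nu^{-1/2}$. By Hoeffding's inequality, a given pair violates (24) with probability at most $2\exp(-\nu/(128P^2J))\le2k^{-2}$, and there are fewer than $k^2/2$ pairs.

Fix such vectors independently of $\zeta$. The conic constraint is
$$\sum_Bf_B(x)\,z_Bz_B^T\preceq\alpha I . \tag{25}$$
Condition 1.1 holds with $F=-\ln\det$. The origin is strictly feasible. Since $\sum_Bx(B)\le PJ$ on $X$, the number in (1) satisfies $\chi\le1+2PJ/\alpha\le\nu$. By (22), the point $x^\zeta$ is feasible, so $v^*=-1$.

**Lemma 4.2** *Every $x\in X$ that satisfies (25) has $x(\{\xi:\xi_L\ne\zeta_L\})\le1/4$.*

**Proof.** Multiply (25) by $z_B^T$ on the left and by $z_B$ on the right. From (21) and (24),
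$$f_B(x)\le\alpha+\frac2{64P^2J}\sum_{B'\ne B}x(B')\le\alpha+\frac1{32P}=\frac32\alpha . \tag{26}$$
Fix a stage $t$. For $j\in[J]$, let
$$B_j=B\big(t,\ \zeta_p,\ j,\ 1-\gamma_j(\zeta_{p+M})\big).$$
Then $B_j\subseteq D_t$. If $a=x(B_j)\ge\alpha$, Lemma 4.1 gives
$$f_{B_j}(x)\ge(64Pa-2)a\ge2\alpha,$$
contrary to (26). Hence $x(B_j)<\alpha$ for all $j$.

Each word of $D_t$ lies in at least $J/4$ of the $B_j$, so $x(D_t)\le4\alpha=1/(4P)$. Since $\xi_0=\zeta_0$, every word with $\xi_L\ne\zeta_L$ belongs to some $D_t$. Summing over $t$ completes the proof. **Q.E.D.**

A $\frac12$-solution has total mass at least $1/2$. By Lemma 4.2, it satisfies
$$x(\{\xi:\xi_L=\zeta_L\})\ge\tfrac14 . \tag{27}$$
It remains to show that such a point is hard to find.

**Lemma 4.3** *Let $\zeta$ be uniformly distributed on $[N]^L$. A randomized method that makes fewer than $L$ oracle calls returns a point of $X$ satisfying (27) with probability less than $1/100$.*

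**Proof.** By conditioning on its random choices, we may assume that the method is deterministic. For $r\ge1$, let $\mathcal O_r$ be the oracle for the functions (20) with all cells at positions greater than $r$ made neutral. This oracle depends only on $\zeta_1,\dots,\zeta_r$.

Consider an auxiliary run, stopped after at most $L-1$ calls, in which the $r$-th call is answered by $\mathcal O_r$. If the method fails to specify a point of $X$ in this run, use the origin instead. The $r$-th query $x^{(r)}$ depends only on $\zeta_1,\dots,\zeta_{r-1}$. Hence, for $s\ge r$,
$$\mathbb E\,x^{(r)}(\{\xi:\xi_s=\zeta_s\})\le1/N .$$
By Markov's inequality and (18), with probability at least $1-L^2/(\eta N)\ge1-4096^{-2}$ we have
$$x^{(r)}(\{\xi:\xi_s=\zeta_s\})<\eta\qquad\text{for all queries }r\text{ and all }s\ge r. \tag{28}$$

A non-neutral cell at a position $i>r$ is contained in $\{\xi:\xi_{i-1}=\zeta_{i-1}\}$, and $i-1\ge r$. Under (28), its mass at $x^{(r)}$ is less than $\eta$. The true functions and those of $\mathcal O_r$ therefore agree in a neighborhood of $x^{(r)}$, and so do all their derivatives. By induction on $r$, the true run coincides with the auxiliary run whenever (28) holds.

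The output of the auxiliary run is independent of $\zeta_L$. By Markov's inequality again, it satisfies (27) with probability at most $4/N$. The probability for the true run is thus at most $4096^{-2}+4/N<1/100$. **Q.E.D.**

**Proof of Theorem 1.2.** First suppose that $\sqrt\nu\ge480\ln\lambda$. Take
$$P=\Big\lfloor\min\Big\{\frac{\lambda^2}{4096},\ \frac{\sqrt\nu}{480\ln\lambda}\Big\}\Big\rfloor\ge1,$$
so that (23) holds. The problems with constraint (25), one for each $\zeta$, have property (i). By (27) and Lemma 4.3, a method that succeeds with probability at least $1/2$ on each of them needs at least $L\ge\lambda\sqrt P/128$ calls. This gives (ii).

Now suppose that $\sqrt\nu<480\ln\lambda$. The claimed bound is then $O(\lambda)$, and one constraint function suffices. Take $P=1$, and let the only block $B$ be the set of all words, with entry $1$. Define its cells and $f_B$ as before, and impose
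$$f_B(x)\,I\preceq I .$$
The proofs of (22), Lemma 4.1 and Lemma 4.3 apply without change, and $\chi\le3$. If $x(D_1)\ge1/4$, Lemma 4.1 gives $f_B(x)\ge4-2>1$. Hence every $\frac12$-solution satisfies (27), and at least $L\ge\lambda/128$ calls are needed. **Q.E.D.**

The simplex above has very large dimension only for ease of notation. The objective and the $f_B$ depend on $x$ through $\lambda^{O(1)}$ linear forms. Replacing $X$ by its image under these forms gives equally hard problems over a polytope of dimension polynomial in $\lambda$.

Three questions are not settled here. Theorem 1.2 concerns a fixed accuracy, so it does not show that $\ln(1/\epsilon)$ must multiply $\lambda\nu^{1/4}$. It also uses the facts that calls lie in $X$ and that the inequalities defining $X$ are not counted in $\nu$, and we do not know the exponent without these conventions. Finally, the exponent $1/4$ is the worst case over cones with parameter $\nu$. The packing (24)–(25) relies on the semidefinite ordering, and a smaller exponent may hold for $\mathcal K=\mathbb R^\nu_+$.
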